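# Limits on dynamic range in excitable networks: effects of size, link strength and criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic range of an excitable network measures the span of stimulus intensities that its activity can encode. Here we ask how large it can be made by any choice of topology. We study the stochastic Kinouchi–Copelli model with a fixed number of states, without a mean-field approximation, on all directed networks with $N$ nodes, link weights at most $a$, and largest eigenvalue at most $\lambda\le1$. For $C\ln N/N\le a\le1/4$, with $C$ a constant, we determine the maximum dynamic range to within an additive constant, uniformly in $N$, $a$ and $\lambda$. It is $10\log_{10}(N^2\sqrt a)+O(1)$ decibels at $\lambda=1$, and $10\log_{10}(N^2a)+O(1)$ for each fixed $\lambda<1$. This order is reached by feedforward chains of modules, whereas homogeneous networks with weak links have bounded dynamic range. The main step is a sharp bound on the mean duration of avalanches, which in the same range of $a$ is of order $N\sqrt a$ at $\lambda=1$.

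---

Sensory systems respond to stimuli whose intensities differ by many orders of magnitude, although a single neuron distinguishes only a narrow band of them. Coupling between excitable elements widens this band, and both theory [1] and experiment [2] find the greatest widening near criticality. Larremore, Shew and Restrepo [3] identified criticality with a largest eigenvalue of one, and found that homogeneous critical networks outperform heterogeneous ones. Large dynamic ranges have also been reported for lattices [4], trees [5], stacked critical layers [6] and hierarchical networks [7]. These studies compare particular families of networks. In this Letter we optimize over all directed networks of a given size and maximum link strength whose largest eigenvalue is at most a given $\lambda\le1$.

We use the Kinouchi–Copelli model [1]. Each of $N$ nodes has $m\ge2$ states: resting ($0$), excited ($1$), and refractory ($2,\dots,m-1$). In each time step, the link $j\to i$ is *open* with probability $A_{ij}$ and each node is stimulated with probability $\eta$, all independently. A resting node becomes excited if it is stimulated or has an open link from an excited node. Every other node advances by one state, modulo $m$. An *avalanche* is the activity that follows an initial excitation when there are no further stimuli.

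The response $F(\eta)$ is the long-time mean fraction of excited nodes. We take all weights below one, so that for $\eta<1$ the all-resting state is accessible from every state and the stationary distribution is unique. No node is excited more than once in $m$ steps, so $F\le1/m=F(1)$, and $F(0)=0$. With the usual thresholds, the dynamic range is

$$\Delta=10\log_{10}\frac{\eta_{0.9}}{\eta_{0.1}},\qquad \eta_x=\inf\{\eta:F(\eta)\ge x/m\}.$$

In Ref. [3], a weakly nonlinear analysis for $m=2$ estimated the dynamic range of a critical network, at a small response threshold $F_*$, as

$$10\log_{10}\frac{2}{3F_*^2}-10\log_{10}\frac{\langle vu^2\rangle}{\langle v\rangle\langle u\rangle^2}.\tag{1}$$

Here $u$ and $v$ are the dominant right and left eigenvectors of $A$, and brackets denote averages over nodes. Ref. [8] extends this to other refractory periods. When $u=v$, Eq. (1) favors homogeneity. For directed networks, however, it has no maximum. Divide the nodes into two equal groups, with weights between groups given by

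$$\frac{2}{N(1+\xi)}\begin{pmatrix}1&\xi^2\\1&1\end{pmatrix}.$$

The largest eigenvalue is one, $u=(\xi,1)$, and $v=(1,\xi)$. The last ratio in Eq. (1) is $4\xi/(1+\xi)^2$, so the estimate diverges as $\xi\to0$ at fixed $N$. This raises the question of what the true limit is.

Let $\mathcal A(N,a,\lambda)$ be the set of $N\times N$ matrices with entries in $[0,a]$ and spectral radius at most $\lambda$. Let $\Delta_{\max}$ be the supremum of $\Delta$ over this set, and define

$$\delta=1-\lambda,\qquad\gamma=\delta+\sqrt a,\qquad \tau=\frac1\gamma\ln\!\left(2+\min\Big\{\frac1\gamma,\frac{\gamma^2}{a}\Big\}\right).$$

**Theorem 1.** *For each $m\ge2$ there is a constant $C$ such that, for $N\ge2$, $C\ln N/N\le a\le1/4$ and $0\le\lambda\le1$,*

$$\left|\Delta_{\max}-10\log_{10}(N^2a\tau)\right|\le C.$$

*The lower bound is achieved by a network without self-links whose largest eigenvalue is exactly $\lambda$.*

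At $\lambda=1$ we have $\tau=(\ln3)/\sqrt a$, while for fixed $\lambda<1$ it is of order one. Within the range of the theorem, criticality is therefore worth $5\log_{10}(1/a)+O(1)$ decibels.

The limit is set by how long activity can last. Let $z^t\in\{0,1\}^N$ be the oriented percolation process [9] in which $z^0=\mathbf 1$, and $z_i^{t+1}=1$ exactly when $i$ has an open link from some $j$ with $z_j^t=1$. We call such nodes *active*. Let $T$ be the first time at which $z^t=0$. Since this process ignores refractoriness, $T$ bounds the duration of every avalanche.

**Theorem 2.** *(a) There is an absolute constant $C$ such that, for $0<a\le1/4$, $0\le\lambda\le1$ and every $A\in\mathcal A(N,a,\lambda)$,*

$$\mathbb ET\le C\,[Na+\ln(1/a)]\,\tau .$$

*(b) Under the hypotheses of Theorem 1, some network in $\mathcal A(N,a,\lambda)$ has a node whose avalanche has mean duration at least $cNa\tau$, where $c>0$ depends only on $m$.*

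Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute in the proof of Theorem 2(a), and afterwards depend only on $m$ unless stated otherwise.

We first note that Theorem 2(a) gives the upper bound in Theorem 1. If the network starts at rest, every excited node is the endpoint of an open space-time path that begins at a stimulus. A given stimulus begins an open path of length $t$ with probability at most $\mathbb P(T>t)$. Summing over nodes and times gives, in the stationary state,

$$F(\eta)\le\mathbb P(\text{some node is excited})\le\eta N\,\mathbb ET.\tag{2}$$

Thus $\eta_{0.1}\ge1/(10mN\,\mathbb ET)$. Also $\eta_{0.9}\le1$, and $\ln(1/a)\le Na$ in the range of Theorem 1, so the upper bound follows.

To prove Theorem 2(a), we may assume $\lambda\ge1/2$, because $\tau$ lies between two absolute constants for $\lambda\le1/2$. We may also assume that the spectral radius is strictly below $\lambda$. Indeed, each $\mathbb P(T>t)$ is continuous in $A$, so we can scale $A$ down slightly and then apply Fatou's lemma. The vector $(\lambda-A^{\mathsf T})^{-1}\mathbf1$ then shows that there is a positive $v$ with $A^{\mathsf T}v\le\lambda v$. Put

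$$n=\lfloor1/(4a)\rfloor,\qquad K=\lceil N/n\rceil\le8Na+1.$$

We sort the nodes by increasing $v_i$ and cut them into *blocks* $B_1,\dots,B_K$ of $n$ consecutive nodes, the last possibly smaller. Each node has total link weight at most $1/4$ into any one block. We write $A_U$ for the restriction of $A$ to a set $U$.

Away from criticality a linear analysis suffices. What it requires is a bound on the resolvent that is independent of the eigenvectors.

**Lemma 1.** *Let $\delta>0$, $\mu=1-\delta/2$ and $w=(\mu-A^{\mathsf T})^{-1}\mathbf1$. Then $\sum_iw_i\le a^{-1}(3/\delta)^K$.*

*Proof.* Let $S_k$ be the sum of $w$ over the first $k$ blocks. Fix $k$, and let $U=B_k\cup\dots\cup B_K$ and $\theta=\max_{B_k}v$. On $U$, define $f=v/\theta+\delta\mathbf1_{B_k}$. Since $v\ge\theta$ on $U\setminus B_k$,

$$(\mu-A_U^{\mathsf T})f\ge\frac{\delta v}{2\theta}+\mu\delta\mathbf1_{B_k}-\frac\delta4\ge\frac\delta4 .$$

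On $U$ we also have $(\mu-A_U^{\mathsf T})w\le1+aS_{k-1}$. The inverse of $\mu-A_U^{\mathsf T}$ is nonnegative, and $f\le2$ on $B_k$, so $w\le(8/\delta)(1+aS_{k-1})$ on $B_k$. Hence $1+aS_k\le(1+2/\delta)(1+aS_{k-1})$, and the claim follows by induction. ∎

Since $w\ge\mathbf1$ and $A^{\mathsf T}w\le\mu w$, we have $\mathbb P(T>t)\le\mathbb E[w\cdot z^t]\le\mu^t\sum_iw_i$. Therefore

$$\mathbb ET\le C\delta^{-1}\,[K\ln(3/\delta)+\ln(1/a)].$$

If $\delta\ge a^{1/3}$, then $\tau\ge c\,\delta^{-1}\ln(3/\delta)$, and Theorem 2(a) follows. From now on we assume $\delta<a^{1/3}$. In this case $\gamma\le2a^{1/3}$, and

$$\tau\ge c\gamma^{-1}\ln(2+\gamma^2/a)\ge ca^{-1/3}.\tag{3}$$

Near criticality we must account for fluctuations and for collisions, in which two active nodes activate the same target. We follow the *mass* $M_t=v\cdot z^t$. Given a state $z$ of mass $M$, put $y=Az$. The nodes are active at the next step independently, with probabilities $\pi_i=1-\prod_j(1-A_{ij}z_j)$. These satisfy

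$$y_i-\pi_i\ge\tfrac12\pi_i(\pi_i-a)_+ .\tag{4}$$

To see this, add the active inputs of $i$ one at a time. An input that raises $\pi_i$ from $p$ to $p+d$ has $d\le A_{ij}\le a$, and it raises $y_i-\pi_i$ by $A_{ij}p\ge dp$. These increments sum to at least $(\pi_i^2-\sum d^2)/2\ge\pi_i(\pi_i-a)/2$.

In particular $v\cdot\pi\le v\cdot y\le\lambda M$, so $M_t$ is a nonnegative supermartingale. We write $\mathbb E'$ for the expectation after one step from $z$. For a scale $s>0$, define

$$G_s(z)=M-v\cdot\pi+\sum_iv_i\pi_i\big[(\pi_i-a)_++\min(v_i/s,1)\big].$$

**Lemma 2.** *For every $s>0$, $\ \mathbb E\sum_tG_s(z^t)\mathbf1[M_t\le6s]\le Cs$.*

*Proof.* Let $\psi(p,x)=-\ln(1-p+pe^{-x})$. For $x\ge0$ we have $p-\partial_x\psi\ge p(1-p)(1-e^{-x})$, and integration gives

$$\psi(p,x)\le px-\tfrac13p(1-p)\,x\min(x,1).$$

By independence, $\mathbb E'e^{-M/s}=\exp[-\sum_i\psi(\pi_i,v_i/s)]\ge e^{-M/s}(1+D/s)$, where

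$$D=M-v\cdot\pi+\tfrac13\sum_iv_i\pi_i(1-\pi_i)\min(v_i/s,1).$$

By Eq. (4), $\sum_iv_i\pi_i(\pi_i-a)_+\le2(M-v\cdot\pi)$. Together with $(1-\pi_i)+(\pi_i-a)_+\ge3/4$, this gives $G_s\le6D$. Summing over time and using $0\le e^{-M/s}\le1$, we obtain $\mathbb E\sum_te^{-M_t/s}G_s(z^t)\le6s$. ∎

Let $\nu(s)$ be the expected number of times at which $s\le M_t\le es$. Since $G_s\ge\delta M$, we have

$$\mathbb ET=\int_0^\infty\nu(s)\,\frac{ds}s,\qquad\nu(s)\le C/\delta.\tag{5}$$

To bound $\nu$ without relying on $\delta$, we use the following drift criterion.

**Lemma 3.** *Let $0<\alpha\le\beta$, and let $H,g\ge0$ be functions of the state. Suppose that $H\le H_0$ and $\mathbb E'H\le H-1+g$ whenever $\alpha/2\le M\le2\beta$. Then*

$$\mathbb E\,\#\{t:\alpha\le M_t\le\beta\}\le4H_0+\mathbb E\sum_tg(z^t)\mathbf1[\alpha/2\le M_t\le2\beta].$$

*Proof.* Let a sojourn begin when the mass lies in $[\alpha,\beta]$ and end when it next leaves $[\alpha/2,2\beta]$. By optional stopping, its mean length is at most $H_0$ plus the mean sum of $g$ over it. Between the starts of consecutive sojourns, the mass crosses $[\alpha/2,\alpha]$ upward or $[\beta,2\beta]$ downward.

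A nonnegative supermartingale doubles with probability at most $1/2$. It therefore crosses any interval $[x,2x]$ upward at most once in expectation, and downward at most twice. The expected number of sojourns is thus at most four. ∎

We now assign a range of scales to each block. Let $b=1000$, and choose $V_0>0$ so small that $\nu(s)=0$ for $s\le b\sqrt aV_0$. Let $V_k$ be $V_0$ plus the sum of $v$ over the first $k$ blocks, and let $\theta_k=\max_{B_k}v$. Add an empty block $B_{K+1}$, with $V_{K+1}=\theta_{K+1}=\infty$. Block $k$ receives the scales

$$I_k=(b\sqrt aV_{k-1},\,b\sqrt aV_k].$$

Fix $k$ and write $B=B_k$, $V=V_{k-1}$, $\theta=\theta_k$. For $s\in I_k$, define

$$J=\min\left\{\frac{s}{b\sqrt aV},\ \frac{\theta}{\sqrt a\,s},\ \frac1{\sqrt a}\right\}.$$

The first and third entries exceed one. The idea of the next lemma is that mass in earlier blocks suffers collisions, mass in later blocks fluctuates, and mass cannot remain in $B$ for long.

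**Lemma 4.** *For $s\in I_k$, $\ \nu(s)\le Ca^{-1/2}\max(J^{-1},J^{-1/2})$.*

*Proof.* Put $\hat J=\max(J,1)$, and set

$$\rho=\sqrt a\,\hat J^{2/3},\qquad\epsilon=\sqrt a\min(J,J^{2/3}),\qquad V^*=\frac{s}{b\sqrt a\,\hat J}.$$

Then $\rho\ge a$, $\epsilon\le\min(\rho,\theta/s,1)$ and $V^*\ge V$.

Call a node *heavy* if $v_i\ge\epsilon s$. All nodes in later blocks are heavy. Call a node *light* if it lies in an earlier block, or lies in $B$ and has $v_i\le V^*/n$. The sum of $v$ over light nodes is at most $2V^*$. Let $W\subseteq B$ consist of the nodes that are neither heavy nor light.

The heavy nodes contribute at most $G_s/\epsilon$ to $v\cdot\pi$. For the light nodes we use $\pi_i\le2\rho+\pi_i(\pi_i-a)_+/\rho$. Together these give

$$\sum_{i\notin W}v_i\pi_i\le\frac{2G_s}{\epsilon}+\frac{4s}{b\hat J^{1/3}}.\tag{6}$$

On $W$, define $h=\sum_{r\ge0}(A_W^{\mathsf T})^rv$. The $r$th term is at most $v$. It is also at most $4^{-r}\epsilon s\le4^{-r}\cdot256\hat J^2v$, because $v>V^*/n$ on $W$. Hence $h\le\ell v$, where $\ell=8+\log_2\hat J$.

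Let $H_1=\sum_{i\in W}h_iy_i\le\ell M$. The sum $\sum_{i\in W}h_iA_{ij}$ equals $h_j-v_j$ for $j\in W$, and is at most $\ell v_j$ otherwise. Since $\pi\le y$, it follows that

$$\mathbb E'H_1\le H_1-v\cdot\pi+(\ell+1)\sum_{j\notin W}v_j\pi_j .$$

For $M\ge s/2$ we have $v\cdot\pi\ge s/2-G_s$. Moreover $16(\ell+1)\le b\hat J^{1/3}$. Equation (6) therefore gives

$$\mathbb E'H_1\le H_1-s/4+(2\ell+3)G_s/\epsilon .$$

Lemma 3, with $H=4H_1/s$ and $[\alpha,\beta]=[s,es]$, and Lemma 2 now yield $\nu(s)\le C\ell/\epsilon$. Since $\ell\le C\hat J^{1/6}$, this is the claim. ∎

The values of $v$ within a block may be arbitrarily far apart. The next lemma shows that such a gap is crossed quickly, however wide it is.

**Lemma 5.** *For $k\le K$, the expected number of times at which $34n^2V\le M_t\le\theta/4$ is at most $C\ln(1/a)$.*

*Proof.* For $i\in B$, let $f_i=\min\{1,v_i/(16nV)\}^{1/2}$, and put $H_1=\sum_{i\in B}f_iz_i\le n$. Suppose that $17n^2V\le M\le\theta/2$. No node of a later block is active. The earlier blocks and the nodes with $f_i<1$ carry mass less than $17n^2V$, so $H_1\ge1$.

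For $j\in B$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in B}f_iA_{ij}\le\tfrac12\Big(\sum_{i\in B}f_i^2A_{ij}\Big)^{1/2}\le\tfrac12f_j.$$

Let $y_i^-$ be the part of $y_i$ that comes from earlier blocks, so that $v\cdot y^-\le V$. These inputs contribute to $\mathbb E'H_1$ at most

$$\sum_{i\in B}f_i\min(1,y_i^-)\le\Big(n\sum_{i\in B}f_i^2y_i^-\Big)^{1/2}\le\tfrac14 .$$

Thus $\mathbb E'H_1\le\frac34H_1$. By Jensen's inequality, $\mathbb E'\ln(1+H_1)\le\ln(1+H_1)-\ln(8/7)$. Lemma 3, with $g=0$, completes the proof. ∎

We can now bound the integral in Eq. (5) over $I_k$. There are three cases.

(i) Where $J<1$, we have $k\le K$ and $s>\theta/\sqrt a$. Equation (5) and Lemma 4 give $\nu(s)/s\le C\theta^{-1}\min(\sqrt a/\delta,1)$. The length of $I_k$ is at most $b\theta/\sqrt a$, so these scales contribute at most $C/\gamma$.

(ii) Where $1\le J<a^{-1/2}$, $J$ equals one of the first two entries in its definition, which are proportional to $s$ and to $1/s$. These scales contribute at most

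$$C\int_1^\infty\min\Big\{\frac1\delta,\frac1{\sqrt{aJ}}\Big\}\frac{dJ}J\le\frac C\gamma\ln\Big(2+\frac{\gamma^2}a\Big).$$

(iii) Where $J=a^{-1/2}$, we have $bV\le s\le\theta$ and $\nu(s)\le Ca^{-1/4}$. If $k=K+1$, these scales exceed every possible mass. Otherwise, those with $[s,es]\subseteq[34n^2V,\theta/4]$ contribute at most $C\ln(1/a)$ by Lemma 5. The rest have measure at most $C\ln(1/a)$ under $ds/s$. The total is at most $Ca^{-1/4}\ln(1/a)\le Ca^{-1/3}$.

By Eq. (3), each block contributes at most $C\tau$. Hence $\mathbb ET\le C(K+1)\tau$, which proves Theorem 2(a). ∎

Before constructing networks that reach these limits, we compare the bounds with earlier results. For subcritical epidemics on undirected graphs, the mean extinction time is $O(\ln N/\delta)$ [10]. The eigenvector argument extends to directed networks, but with a constant that depends on the network [11]. Branching theory describes avalanche durations on locally tree-like networks [12], and the critical complete graph has time scale $\sqrt N$ [13,14]. The uniform bounds of Ref. [15] concern the size of reachable sets and use the eigenvalue of a symmetrized matrix, which can be far larger than that of $A$. We know of no earlier sharp bound on duration or dynamic range that is uniform over directed networks with $\lambda\le1$.

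Our construction draws on three known ideas. Feedforward chains prolong activity beyond what their eigenvalues suggest [16,17]. Stacking critical layers increases sensitivity [6]. Finally, an ensemble of differently tuned networks can cover a wide stimulus range, as shown with activity-dependent weights in Ref. [14].

We now redefine $n=\lceil32/a\rceil\ge128$, put $L=\lceil\log_2n\rceil$, and let $K$ be any integer with $K\ge\max(64,4L)$. A *chain* consists of modules $0,1,\dots,K$, connected as follows.

- Module $0$ consists of $Kn$ *sensors*. They belong to layer $0$ and have no incoming links.
- Every other module has $m$ layers of $n$ nodes, indexed modulo $m$. Each node links to every node in the next layer of its own module, with weight $\lambda/n$.
- Each node, including each sensor, links to every node in the next layer of every later module, with weight $32/n\le a$.

The chain has $N_c=(m+1)Kn$ nodes. Its matrix is block triangular, with largest eigenvalue $\lambda$.

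Consider the avalanche started by one sensor at time $0$ in a resting chain. At time $t$ only layer $t\bmod m$ can be excited, so refractoriness never blocks a link. Let $X_k^t$ be the number of excited nodes in module $k$. Given the past, the variables $X_k^{t+1}$, $k\ge1$, are independent binomials with $n$ trials and success probabilities

$$1-(1-\lambda/n)^{X_k^t}(1-32/n)^{\sum_{j<k}X_j^t}.$$

Suppose that a module earlier than $k$ has at least $x$ excited nodes, where $1\le x\le n/16$. Then $X_k^{t+1}$ has mean at least $n(1-e^{-32x/n})\ge13x$. Markov's inequality applied to $\exp(-X_k^{t+1})$ gives

$$\mathbb P(X_k^{t+1}<2x\mid\text{past})\le e^{-6x}.\tag{7}$$

Applying this successively with $x=\min(2^j,n/16)$, for $0\le j<L$, we find

$$\mathbb P\big(X_{k+L}^{t+L}\ge n/8\mid\text{past}\big)\ge0.99\quad\text{whenever }X_k^t\ge1.\tag{8}$$

We also need to know that a module retains and accumulates activity.

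**Lemma 6.** *Let $\ell\ge1$ be an integer with $\ell\delta\le1/16$. Let $x_0,p\ge0$, and suppose that $x=x_0+\ell p$ satisfies $0<x\le n/(16\ell)$. Condition on a trajectory of the modules before $k$ that has at least $p$ excited nodes at each of the times $0,\dots,\ell-1$. If $X_k^0\ge x_0$, then with probability at least $1-24\ell/x$,*

$$X_k^t\ge x_0+tp-x/2\qquad\text{for all }0\le t\le\ell .$$

*Proof.* The earlier modules evolve independently of module $k$. By monotonicity, $X_k$ dominates the process $Y$ with $Y_0=x_0$ and

$$Y_{t+1}\sim\mathrm{Bin}\big(n,\,1-e^{-(\lambda Y_t+p)/n}\big).$$

Stop when $|Y_t-x_0-tp|>x/2$. Before stopping, and for $t<\ell$, we have $Y_t+p\le3x/2$. The conditional variance of $Y_{t+1}$ is then at most $3x/2$, and its conditional mean differs from $Y_t+p$ by at most

$$\frac{3\delta x}2+\frac{9x^2}{8n}<\frac x{4\ell}.$$

Stopping by time $\ell$ thus requires the martingale part of $Y$ to exceed $x/4$ in absolute value. By Kolmogorov's inequality, this has probability at most $24\ell/x$. ∎

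Set $\ell=\lfloor1/(60\gamma)\rfloor$ and $r=\max(1,100\ell)$. Then $\ell\delta\le1/60$, $\ell^2\le n/3600$ and $r\le n/16$. Call the least $k$ with $X_k^t\ge r$ the *front*. For this argument we continue the chain to infinitely many modules, which does not affect the first $K$.

By Eq. (8), the front at time $L$ is at most $L$ with probability at least $0.99$. On this event, divide the subsequent time into *stages*. A stage that begins with the front at $k$ ends when the front first exceeds $k+2$. At that step, Eq. (7) and conditional independence show that each module beyond $k+2$ independently has at least $r$ excited nodes with probability at least $0.99$. The mean advance of the front in a stage is therefore at most four.

We claim that each stage, given the past, lasts at least $c\tau$ steps with probability at least $1/2$. If $\ell=0$, then $\tau$ is bounded and the claim is immediate. Otherwise, let $q\ge0$ be the largest integer such that

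$$2^q\le\min\{\ell,\ n/(1600\ell^2)\}.$$

The definitions of $\ell$ and $n$ give $\ell\max(q,1)\ge c\tau$. Consider the following events in turn.

1. After one step, module $k+1$ has at least $2r$ excited nodes. By Eq. (7), this fails with probability at most $0.01$.
2. That module keeps at least $r$ for the next $\ell$ steps. By Lemma 6 with $x_0=2r$ and $p=0$, this fails with probability at most $0.12$.
3. If $q\ge2$, module $k+2$ has at least $2^{q-1}r$ at the end of those steps. By Lemma 6 with $x_0=0$ and $p=2^qr/\ell\le r$, this fails with probability at most $0.24\cdot2^{-q}$.
4. For $j=q-1,\dots,1$, module $k+2$, starting from at least $2^jr$, keeps at least $2^{j-1}r$ for another $\ell$ steps. By Lemma 6, this fails with probability at most $0.24\cdot2^{-j}$.

The failure probabilities sum to less than $1/2$. If none of the events fails, the stage lasts at least $\ell\max(q,1)$ steps, as claimed.

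Now consider the first $\lfloor K/64\rfloor$ stages. By Markov's inequality, their total advance exceeds $K/2$ with probability at most $1/8$. The fraction of them lasting at least $c\tau$ steps has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Thus, with probability at least $0.99\,(1/3-1/8)>1/5$, the front is at most $L+K/2\le K-L$ throughout $L\le t<L+T_0$, where $T_0=\lceil cK\tau\rceil$. Equation (8) then gives, for the original chain,

$$\mathbb P(\text{at least }n/8\text{ nodes are excited at time }t)\ge\tfrac16\qquad(2L\le t<2L+T_0).\tag{9}$$

Under the hypotheses of Theorem 1, we may take $K$ of order $Na$ and fill out the network with isolated nodes. This proves Theorem 2(b). ∎

It remains to turn long avalanches into a large stationary response. By Theorem 2(a), a chain has $\mathbb ET\le CK\tau$. Define

$$\eta^{(K)}=\frac{c_1}{N_cK\tau},$$

where $c_1$ depends only on $m$. If $c_1$ is small enough, two facts hold for all $\eta\le\eta^{(K)}$. First, by Eq. (2) applied at $m-1$ consecutive times, the stationary chain is entirely at rest with probability at least $1/2$. Second, it receives no stimulus during a given $2L+T_0$ steps with probability at least $1/2$.

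For each $t$ in the range of Eq. (9), consider the following event. The chain is at rest at time $-t-1$, one sensor is stimulated in the next step, no other stimulus arrives up to time $0$, and at least $n/8$ nodes are excited at time $0$. These $T_0$ events are disjoint, since they specify different times for the last stimulus. Each has probability at least $Kn\eta/24$. For $\eta^{(K)}/4\le\eta\le\eta^{(K)}$, their union therefore has probability at least a positive constant.

Add a *readout* node that has no outgoing links and receives a link of weight $a$ from every node of the chain. Since $(1-a)^{n/8}\le e^{-4}$, in any given step it has an open link from an excited node with probability at least some $c_0=c_0(m)>0$. If it is attached to $Q$ disjoint chains, which evolve independently, this probability is at least $1-(1-c_0)^Q$. Let $P$ be its stationary probability of being excited. It is not resting with probability $(m-1)P$, so $P\ge1-(1-c_0)^Q-(m-1)P$. That is,

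$$P\ge\frac{1-(1-c_0)^Q}m\qquad\text{for }\eta^{(K)}/4\le\eta\le\eta^{(K)}.\tag{10}$$

Choose $Q=Q(m)$ with $(1-c_0)^Q\le0.1$, and take $Q$ chains with

$$K=\left\lfloor\frac N{2Q(m+1)n}\right\rfloor .$$

The assumption $Na\ge C\ln N$ ensures that $K\ge\max(64,4L)$ and $K\ge cNa$. Add $\lceil N/4\rceil$ readout nodes, and leave the remaining nodes, at least $N/5$ of them, isolated. The resulting network lies in $\mathcal A(N,a,\lambda)$, has no self-links, and has largest eigenvalue $\lambda$.

By Eq. (10), $F(\eta^{(K)})>0.1/m$, so $\eta_{0.1}\le C/(N^2a\tau)$. The isolated nodes give $F\le0.8/m+0.2\eta$ for $\eta\le1/m$, so $\eta_{0.9}\ge1/(2m)$. This completes the proof of Theorem 1. ∎

We next ask whether so wide an interval of stimuli can be encoded evenly, since the network just built need not have a graded response. For fixed $a$ it can, by an approximately logarithmic (Weber–Fechner) law.

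**Corollary.** *Fix $m\ge2$, $0<a\le1/4$ and $\xi>0$. There is an $\eta^*>0$ such that, for all large $N$, some network with weights at most $a$ and no directed cycles satisfies*

$$\left|mF(\eta)-\Big(1-\frac{\ln(1/\eta)}{2\ln N}\Big)\right|\le\xi\qquad\text{for all }N^{-2}\le\eta\le\eta^*.$$

*Proof.* Here constants may depend on $m$, $a$ and $\xi$. Take $\lambda=0$, and choose $Q$ with $(1-c_0)^Q\le\xi/10$. Use $Q$ chains with $K=2^j$ for each $j_0\le j\le j_1$. Here $j_0$ is the least admissible value, and $j_1=\log_2N-O(1)$ is chosen so that the chains contain at most $\xi N/10$ nodes. Note that $\eta^{(2^j)}$ is a constant times $4^{-j}$, and set $\eta^*=\eta^{(2^{j_0})}$.

Divide the other nodes as equally as possible into groups indexed by $j$. Let group $j$ read out all chains with $K\le2^j$. If $\eta^{(2^j)}/4\le\eta\le\eta^*$, Eq. (10) applies to one of these chain sizes, so group $j$ has $mP\ge1-\xi/10$. On the other hand, Eq. (2) gives $P\le C4^j\eta$.

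Hence, apart from a bounded number of groups, $mP$ is within $\xi/10$ of one for $j>\log_4(1/\eta)$, and within $\xi/10$ of zero otherwise. Averaging over the $\log_2N+O(1)$ groups gives the result. ∎

Homogeneous networks with weak links cannot behave in this way. Suppose that every out-degree $\sum_iA_{ij}$ is at most one, as it is when all out-degrees are equal and $\lambda\le1$. Define $y$ and $\pi$ from the excited nodes of the stationary model, and let $\bar\pi=\mathbb E\langle\pi\rangle$. Then $\mathbb E\langle y\rangle\le F\le\eta+\bar\pi$. Equation (4) and Jensen's inequality give $\bar\pi(\bar\pi-a)\le2\eta$, and therefore

$$F\le\eta+a+\sqrt{2\eta}.$$

For $a\le1/(20m)$, this bounds $\Delta$ independently of $N$. In this regime, the growth found in Theorem 1 requires heterogeneity.

In summary, for $\lambda\le1$ and $C\ln N/N\le a\le1/4$, we have determined the largest dynamic range of the stochastic Kinouchi–Copelli model to within an additive constant. At fixed $a$ it grows by $20$ decibels per decade of network size, even without feedback loops. Compared with any fixed $\lambda<1$, criticality adds $5\log_{10}(1/a)+O(1)$ decibels, because each module of about $1/a$ nodes then holds activity for about $a^{-1/2}$ steps. The advantage of criticality found in Refs. [1,3] thus survives optimization over directed topologies, while the advantage of homogeneity does not. Our constants are not optimized, and we have not treated $\lambda>1$, where activity can be metastable and the response is usually measured from a nonzero baseline.
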